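# Skoda's line intersection algorithm on a random direction: $\exp(n^{1/2+o(1)})$ iterations in bounded rank under the worst tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skoda's algorithm intersects a half-line with the independent set polytope of a matroid on $n$ elements by maximizing successive linear forms. It makes $O(n^5)$ iterations on average in a model which treats the iterations as independent trials. We study it when the direction of the half-line is itself random. We give a graphic matroid of rank 4 on which it makes $2^{\Omega(\sqrt n)}$ iterations for all but an exponentially small fraction of the directions. Here parallel edges are numbered by increasing weight, and ties are broken by a suitable fixed ordering of the forests. With a rule that is entirely independent of the weights, the same bound holds almost everywhere in a unit cube of weights between 10 and 801. Conversely, for every matroid of rank $r$ and every way of breaking ties, a uniformly random direction requires $n^{O(r\sqrt n)}$ iterations on average.

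Keywords: Algorithm, matroid, simplex method, average complexity, smoothed analysis.

## 1 Introduction

Let $\mathcal M$ be a loopless matroid of rank $r$ on a set $E$ of $n$ elements. We identify subsets of $E$ with their incidence vectors. By a theorem of J. Edmonds [4], the convex hull of the independent sets is

$$P(\mathcal M)=\{x\in\mathbb R^E_+ \mid x(S)\le \operatorname{rk}(S)\text{ for all }S\subseteq E\}.$$

Given a positive weight vector $u$, we consider the program

$$(PL):\quad \max\{\lambda \mid \lambda u\in P(\mathcal M)\}.$$

It can be solved in strongly polynomial time by augmenting path methods [3, 6]. A. Skoda [10] proposed a much simpler algorithm. It keeps $n$ independent sets whose convex hull contains a point $\lambda u$, beginning with the singletons. If $h(x)=1$ is the hyperplane through these sets, an independent set maximizing $h$ replaces one of them, so as to make $\lambda$ as large as possible.

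Skoda proved that the maximum of $h$ exceeds 1 by at least $1/n^2$ until the optimum is reached. He then assumed that, independently at each iteration, $\lambda u$ is as likely to be far from the boundary of the current simplex as a uniform point of that simplex. In this model the average number of iterations is at most $4n^5$. His experiments suggest $O(n^2)$.

This model is an assumption on the run and is not derived from a distribution of inputs. We ask what bound holds when $u$ is random.

The maximizer of $h$ need not be unique. The choice is left open in [10], and the analysis there does not depend on it. An *index rule* is an ordering of the independent sets, fixed in advance in terms of the numbers of their elements. It selects the first maximizer. We call $u$ *generic* if its coordinates are linearly independent over $\mathbb Q$, which is true almost everywhere.

Let $G_n$ be the graph obtained from a path of length 4 by replacing its edges with parallel classes $E_1,\dots,E_4$, of sizes as equal as possible and of total size $n$. Its graphic matroid has rank 4.

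**Theorem 1.1** *There is $\kappa>0$ such that, for all large $n$, there are a vector $\bar u\in\{10,400,600,800\}^n$ and an index rule on $G_n$ for which the algorithm makes at least $2^{\kappa\sqrt n}$ iterations for every generic $u\in\bar u+[0,1]^n$.*

**Theorem 1.2** *Let $\mu$ be a law on $(0,\infty)$ with a density that is positive on some interval $(0,b)$. There are $\kappa>0$ and, for all large $n$, an index rule on $G_n$ with the following property. If the weights are independent with law $\mu$, and the edges of each class are numbered by increasing weight, then the algorithm makes at least $2^{\kappa\sqrt n}$ iterations with probability at least $1-e^{-\kappa n}$.*

This covers uniform weights in $[0,1]$. It also covers directions uniform on the standard simplex (exponential law) or on the positive part of the sphere (half-normal law). In bounded rank, the exponent $1/2$ cannot be increased.

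**Theorem 1.3** *Let $\mathcal M$ be any loopless matroid of rank $r$ on $n\ge5$ elements. Let the weights be independent and positive, with densities at most $\phi$ and second moments at most 1. Let $N(u)$ be the largest number of iterations over all ways of breaking ties. Then $\mathbb E\,N(u)\le\phi\, n^{O(r\sqrt n)}$.*

Fix $r\ge4$ and one of the three distributions above. The worst average number of iterations, over matroids of rank at most $r$ and tie-breaking rules, is therefore $\exp(n^{1/2+o(1)})$. The orderings in Theorems 1.1 and 1.2 are part of the construction. We do not claim a lower bound for every rule.

The algorithm is the simplex method with Dantzig's rule on a program with one column for each independent set. Exponential examples for the simplex method go back to V. Klee and G. Minty [8], and to D. Avis and V. Chvátal [1] for least-index rules. D. Spielman and S.-H. Teng [11] showed that random perturbations make a shadow vertex method polynomial. The closest lower bounds we know that survive perturbation are those of M. Christ and M. Yannakakis [2] for policy iteration, and of L. Michel and A. Scott [9] for a local search for maximum cut. We know of no earlier analysis of Skoda's algorithm on random inputs.

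Matroid polytopes present a particular obstacle. By Skoda's bound $1/n^2$, a long run needs very small coefficients in its convex combinations (compare T. Kitahara and S. Mizuno [7]). For a given simplex, a random direction is very unlikely to produce such a coefficient. So no single sequence of simplices can serve as the example. We make the algorithm expand the noise in $u$ digit by digit, store the digits in its current simplex, and keep a small remainder of prescribed size. These remainders then drive a counter.

Section 2 fixes the notation. Section 3 constructs the remainders and section 4 the counter. Section 5 contains the probabilistic estimates.

## 2 Feasible bases and prices

From now on $u$ is positive and generic. A *feasible basis* is a family $J$ of $n$ nonempty independent sets, called *columns*, such that

$$u=\sum_{X\in J}y_XX\qquad\text{with all } y_X>0 .$$

A generic vector lies in no proper rational subspace. Hence the columns are automatically linearly independent, and a unique linear form $h$ equals 1 on all of them. The current point $\lambda u$ satisfies $1/\lambda=\sum y_X=h(u)$.

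Let $M$ be the maximum of $h$ on $P(\mathcal M)$. If $M=1$, the algorithm stops. Otherwise a maximizing independent set $X$ *enters*. The nonnegative representations of $u$ by $J+X$ form a segment, parametrized by the coefficient $\theta$ of $X$. On it the sum of the coefficients is $h(u)-\theta(M-1)$. The algorithm goes to the far end of the segment, where exactly one coefficient vanishes, by genericity. Thus $h(u)$ strictly decreases and no basis is repeated.

**Lemma 2.1** *If $X$ enters $J$ and $J+X-Y$ is feasible for some $Y\in J$, then $J+X-Y$ is the next basis.*

Proof: The coefficient of $Y$ is affine in $\theta$ and positive at $\theta=0$. It can vanish on the segment only at the far end. ∎

In the rest of this section and in sections 3 and 4, the matroid is that of $G_n$. A *tree* is a set containing one edge of each class. Our bases will consist of singletons and trees, and will contain a singleton from each class. The *price* of an edge is $g(e)=(1-h(e))/3$. A tree $X$ has $h(X)=4-3g(X)$, so the prices are determined by

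$$g(e)=0\ \text{ for the singletons of }J,\qquad g(X)=1\ \text{ for the trees of }J. \tag{1}$$

Each class contains an edge with $h(e)=1$. Hence $M\ge4$, and the maximizers of $h$ are the trees formed by a cheapest edge of each class. Call a tree *open* if its four edges have price 0. We obtain:

**Lemma 2.2** *If all prices are nonnegative, the first open tree of the ordering enters. If each class has a unique cheapest edge, the tree formed by these edges enters.*

Each edge $e$ used in the construction has a *nominal weight* $\bar u(e)$, and we assume

$$\bar u(e)\le u(e)\le\bar u(e)+1. \tag{2}$$

The other edges, at least one in each class, have arbitrary weights and remain singletons.

We write $[e,e']$ or $[e,e',e'']$ for a tree obtained by completing the given edges with *fillers*. These are edges of nominal weight 800, each used in only one tree of the construction. Every such tree will contain an edge of weight at most 601, which bounds its coefficient. A positive representation of $u$ on the other edges therefore always extends to the fillers, with positive coefficients on their singletons. So the fillers keep price 0, and we omit them from all computations.

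## 3 Construction of small coefficients

### 3.1 Definition of a converter and preliminary results

Let $m\ge3$ and $L=m+3$. A *converter* of precision $m$ has the following edges, where $\sigma\in\{+,-\}$ and $1\le j\le L$.

| edge | nominal weight | class if $\sigma=+$ | class if $\sigma=-$ |
|---|---|---|---|
| $a_j^\sigma$ | 400 | $E_1$ | $E_3$ |
| $b_j^\sigma$ | 800 | $E_3$ | $E_1$ |
| $c_j^\sigma$ | 600 | $E_2$ | $E_4$ |
| $b_0^\sigma$ | 400 | $E_3$ | $E_1$ |
| $d^\sigma$ | 10 | $E_1$ | $E_3$ |
| $f^\sigma$ | 10 | $E_2$ | $E_4$ |

It also has $2L$ edges of nominal weight 10 in $E_2$, called *taps*. Each tap has a type $(j^+,j^-)$. In order, the types are

$$(2,2),(2,2),(3,3),(3,3),\dots,(L,L),(L,L),\ (m,m),\ (L,m-1). \tag{3}$$

The trees of the converter are ordered as follows.

1. For $\sigma=+$ and then for $\sigma=-$: first $[d^\sigma,c_1^\sigma]$ and $[f^\sigma,a_1^\sigma]$, and then, for $j=L,L-1,\dots,1$,
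$$[a_j^\sigma,b_j^\sigma],\qquad[b_j^\sigma,c_j^\sigma],\qquad[a_j^\sigma,c_j^\sigma,b_{j-1}^\sigma]. \tag{4}$$
2. The tree $[b_0^+,b_0^-]$.
3. For each tap $t$ in turn, the two *tap trees* $[a^+_{j^+},t]$ and $[a^-_{j^-},t]$.

Each $a_j^\sigma$ lies in at most three tap trees, and $a_1^\sigma$ lies in none.

During the run the taps are *attached* one after another, each through one of its two trees. Given the attachments made so far, the *fixed columns* are the trees of items 1 and 2, the trees through which taps are attached, and the singletons of the unattached taps.

Suppose the fixed columns belong to the basis. Put $z=g(b_0^-)$, $z^+=z$ and $z^-=1-z$. Equations (1) give

$$g(a_j^\sigma)=g(c_j^\sigma)=2^{-j}z^\sigma,\qquad g(b_j^\sigma)=1-2^{-j}z^\sigma,\qquad g(d^\sigma)=g(f^\sigma)=1-\tfrac12z^\sigma, \tag{5}$$

where the formula for $b_j^\sigma$ includes $j=0$. A tap attached through $[a_j^\sigma,t]$ has price $1-2^{-j}z^\sigma$. An unattached tap has price 0.

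Let $s(e)$ be the coefficient of $z$ in the price of $e$, and extend $s$ to a linear form. It vanishes on every fixed column. The *residue* of the converter is $\rho=s(u)$, which is nonzero by genericity. Attaching $t$ through $[a_j^\sigma,t]$ changes the residue to

$$\rho'=\rho-\sigma2^{-j}u(t). \tag{6}$$

Before any tap is attached, $s(\bar u)=0$ by symmetry. The positive values $s(e)$ then sum to less than 5, and so do the absolute values of the negative ones. Hence initially $|\rho|<5$.

**Lemma 3.1** *Let $w\ge0$ satisfy $s(w)=\rho$ and one of the following conditions:*

- (i) *$w$ is supported on $b_0^\pm,c_1^\pm,d^\pm,f^\pm$ and its entries are at most 5;*
- (ii) *$w=\theta T$, where $T$ is a tree of an unattached tap $t$ and $0<\theta<u(t)$.*

*Then, on the edges of the converter, $u-w$ is a combination of all the fixed columns with positive coefficients.*

Proof: Each tap, and each of $d^\pm,f^\pm$, lies in exactly one fixed column. Give that column the corresponding entry of $u-w$ as its coefficient. This number is in $(0,11]$. Let $v$ be what remains of $u-w$ after subtracting these columns. Then $s(v)=0$, and $v$ is supported on the edges $a_j^\sigma,b_j^\sigma,c_j^\sigma$ and $b_0^\sigma$. On these edges $0\le u-v\le33$, so $|v-\bar u|\le40$.

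For each sign, which we omit from the notation, define

$$\gamma_{L+1}=0,\qquad\gamma_j=\tfrac12\big(v(a_j)+v(c_j)-v(b_j)+\gamma_{j+1}\big). \tag{7}$$

Since $80\le v(a_j)+v(c_j)-v(b_j)\le320$, we have $40\le\gamma_j\le320$ for $1\le j\le L$. Give the trees (4) the positive coefficients

$$v(a_j)-\gamma_j,\qquad v(c_j)-\gamma_j,\qquad\gamma_j. \tag{8}$$

By (7), they represent $v$ exactly on $a_j,b_j,c_j$ for $j\ge1$. There remains $v(b_0^\sigma)-\gamma_1^\sigma\ge40$ on $b_0^\sigma$. These two remainders are equal, because $s(v)=0$, $s$ vanishes on the trees (4), and $s(b_0^\pm)=\mp1$. Their common value is the coefficient of $[b_0^+,b_0^-]$. ∎

Two further trees will enter without any tie:

$$Z^\sigma=\{b_0^{-\sigma},d^{-\sigma},f^{-\sigma},c_1^\sigma\},\qquad g(Z^\sigma)=1+\tfrac52z^\sigma .$$

**Lemma 3.2** *Suppose the fixed columns belong to the basis, $z^\sigma\ge4$, and all prices outside the converter are nonnegative. Then $Z^{-\sigma}$ enters.*

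Proof: We list the edges whose price can be negative, using (5). Recall that taps are attached at indices $j\ge2$.

If $z\ge4$, these edges are $d^+$ in $E_1$; $f^+$ and some taps in $E_2$; the $b_j^+$ and $a_j^-$ in $E_3$; and the $c_j^-$ in $E_4$. The unique cheapest edges are $d^+,f^+,b_0^+,c_1^-$, with prices $1-\frac z2,\ 1-\frac z2,\ 1-z,\ \frac{1-z}2$.

If $z\le-3$, these edges are the $b_j^-$ and $a_j^+$ in $E_1$; the $c_j^+$ and some taps in $E_2$; $d^-$ in $E_3$; and $f^-$ in $E_4$. Every tap has price at least $\frac{3+z}4>\frac z2$. The unique cheapest edges are $b_0^-,c_1^+,d^-,f^-$.

In both cases Lemma 2.2 applies. ∎

The *keepers* of sign $\sigma$ are the singleton $\{b_0^{-\sigma}\}$ and the tree $Z^\sigma$. On them $s$ has sign $\sigma$, and absolute value 1 and $\frac52$ respectively. The converter is in a *regular state* if $|\rho|\le5$ and its columns are the fixed columns together with one keeper of sign $\sigma=\operatorname{sign}\rho$.

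A regular state is feasible: apply Lemma 3.1(i) to the multiple $w$ of the keeper with $s(w)=\rho$. By (1), the keeper forces $z^\sigma=0$. Thus $z\in\{0,1\}$, and all prices in the converter are nonnegative.

### 3.2 Progress of the algorithm in a converter

The taps imitate the classical method of non-restoring division: they move the residue towards zero by steps of decreasing size.

**Proposition 3.1** *Suppose all prices are nonnegative and each edge of the converter occurs in the basis only as a singleton. Suppose the trees preceding those of the converter in the ordering are disjoint from it and are not open. Then the algorithm, changing no other column, brings the converter to a regular state in which all taps are attached and*

$$7\cdot2^{-m}\le\rho\le14\cdot2^{-m}. \tag{9}$$

Proof: We first show that the trees of items 1 and 2 enter in order. Those which have already entered stay in the basis and are not open. So it suffices to check feasibility, nonnegativity of the prices, and that the next tree is open.

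Fix a sign. The trees $[d,c_1]$ and $[f,a_1]$ replace the singletons $d$ and $f$. Let $v$ be $u$ minus their contributions, and define $\gamma_j$ by (7). As before, $40\le\gamma_j\le320$. Suppose the trees (4) of index greater than $j$ have entered, with coefficients (8). By Lemma 2.1 the next three iterations are as follows.

- $[a_j,b_j]$ replaces the singleton $a_j$. The singleton $b_j$ keeps the coefficient $v(b_j)-\gamma_{j+1}-v(a_j)\ge800-320-401>0$. The prices of $a_j,b_j,c_j$ become $1,0,0$.
- $[b_j,c_j]$ replaces the singleton $b_j$. The singleton $c_j$ keeps the coefficient $2\gamma_j>0$. The prices become $0,1,0$.
- $[a_j,c_j,b_{j-1}]$ replaces the singleton $c_j$. The coefficients are (8), and the singleton $b_{j-1}$ keeps $v(b_{j-1})-\gamma_j>0$. The prices become $\frac12,\frac12,\frac12$.

Each of these trees is open when its turn comes. For $i>j$ we have $g(a_i)=g(c_i)=1-g(b_i)=\frac12(1-g(b_{i-1}))$. Also $g(d)=1-g(c_1)$ and $g(f)=1-g(a_1)$. So all prices in the converter stay in $[0,1]$. After both signs have been treated, $[b_0^+,b_0^-]$ enters. By Lemma 2.1 it produces the regular state with a singleton keeper and no attached tap.

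Now consider a regular state, with $\sigma=\operatorname{sign}\rho$, and let $t$ be the first unattached tap. Attached taps have price at least $\frac34$, so none of their trees is open. Since $z^\sigma=0$ and $z^{-\sigma}=1$, exactly one tree of $t$ is open, namely $T=[a_j^\sigma,t]$ with $j=j^\sigma$. This tree enters. The number $\rho'$ of (6) satisfies $|\rho'|\le\max(|\rho|,\frac{11}4)\le5$. There are two cases.

1) If $\rho'$ has sign $\sigma$, replacing the singleton $t$ by $T$ gives a regular state. This is the next basis.

2) Otherwise $\theta=2^j|\rho|$ is less than $u(t)$, and $s(\theta T)=\rho$. By Lemmas 3.1(ii) and 2.1, $T$ replaces the keeper. The singleton $t$ is still in the basis, so $g(T)=1$ gives $z^\sigma=2^j\ge4$. By Lemma 3.2, $Z^{-\sigma}$ enters next. Replacing the singleton $t$ by $Z^{-\sigma}$ gives a regular state, which is therefore the next basis.

In both cases $t$ becomes attached through $T$, and $|\rho'|=\big||\rho|-2^{-j}u(t)\big|$.

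It remains to follow the residue along (3). Suppose $|\rho|\le22\cdot2^{-j}$ before the pair of taps of type $(j,j)$, as is the case for $j=2$. Since $10\le u(t)\le11$, we have $|\rho|\le12\cdot2^{-j}$ after the first of them and $|\rho|\le11\cdot2^{-j}$ after the second. By induction, $2^m|\rho|\le\frac{11}8$ before the last two taps.

The tap of type $(m,m)$ then gives $\frac{69}8\le2^m|\rho|\le11$. If now $\rho>0$, the last tap subtracts at most $\frac{11}8$ from $2^m\rho$. If $\rho<0$, it adds between 20 and 22. Both cases give (9). ∎

## 4 Construction of a counter

Let $k\ge3$. For each *level* $i=1,\dots,k$, take three converters of precision $3(k-i+1)$, all on disjoint sets of edges. At even levels, exchange the roles of $E_1$ and $E_2$. The edge $b_0^-$ of a converter is its *handle*. Let $p_i^1,p_i^2,p_i^3$ be the handles of level $i$. Handles of consecutive levels lie in different classes.

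For $i<k$, the *links* of level $i$ are the nine trees $[p_i^\alpha,p_{i+1}^\beta]$, with the pairs $(\alpha,\beta)$ in the order

$$(1,2),(2,2),(3,2),\quad(3,1),(2,1),(1,1),\quad(3,3),(2,3),(1,3). \tag{10}$$

Our index rule lists first the trees of the converters, one converter after another. Then come the links, by increasing level, and finally all other forests in any order. The construction uses $O(k^2)$ edges, fillers included.

A converter whose taps are all attached has no open tree among those of items 1–3 as long as $z\in\{0,1\}$. So Proposition 3.1 applies to the converters in succession. Let $\rho_p$ be the final residue of the converter with handle $p$. Since $8\cdot7>3\cdot14$, (9) shows that each residue of level $i+1$ exceeds the sum of the three residues of level $i$.

A *configuration* gives some of the handles a *parent* in the next level. Its basis is obtained from the basis just reached as follows: for each handle $p$ with a parent $p'$, the keeper of the converter of $p$ is replaced by $[p,p']$.

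**Lemma 4.1** *The basis of every configuration is feasible. A handle has price 0 if it has no parent, and otherwise 1 minus the price of its parent. If some link is open, the first open link $[p,p']$ enters, and the next configuration is obtained by making $p'$ the parent of $p$.*

Proof: Define $y_p$, by increasing level, as $\rho_p$ minus the sum of the values $y$ of the children of $p$. By induction, $0<y_p\le\rho_p$. If $p$ has a parent $p'$, give $[p,p']$ the coefficient $y_p$. Otherwise give its keeper $K$ the coefficient $y_p/s(K)$.

On the converter of $p$, the links and the keeper, if present, contribute a vector $w$ with $s(w)=\rho_p$ and entries at most $\rho_p$. Lemma 3.1(i) gives feasibility.

The prices follow from (1). In particular $z\in\{0,1\}$ in every converter, so all prices are nonnegative and no tree preceding the links is open. The last assertion follows from Lemmas 2.2 and 2.1. ∎

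What follows is a doubling recursion in the manner of [8]. A configuration is *$i$-settled* if:

- for each $l\le i$, the three handles of level $l$ have a common parent $p_{l+1}^{\pi_l}$;
- for $2\le l\le i$, we have $\pi_{l-1}=3$ if $\pi_l=2$, and $\pi_{l-1}=1$ otherwise.

In such a configuration no link of level $l<i$ is open. Indeed, the handles of level $l+1$ share one price, and those of level $l$ have the other.

**Lemma 4.2** *Consider an $i$-settled configuration with $\pi_i=\alpha$, and let $\beta\in\{1,2,3\}$ satisfy $|\alpha-\beta|=1$. Suppose $p_{i+1}^\alpha$ has price 1 and $p_{i+1}^\beta$ has price 0. If $\alpha=2$, suppose also that the third handle of level $i+1$ has price 1. Then the next $3(2^i-1)$ iterations use only links of level at most $i$, and end in an $i$-settled configuration with $\pi_i=\beta$.*

Proof: Links of level at most $i$ do not change the prices of handles above level $i$. A handle of level $i$ has price 0 until it moves to $p_{i+1}^\beta$, and price 1 afterwards.

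While one of these handles has not moved, the first open link of level $i$ leads to $p_{i+1}^\beta$. If $\beta=2$, this is because such links come first in (10). If $\alpha=2$, no other handle of level $i+1$ has price 0. The handles of level $i$ therefore move in the order $1,2,3$ if $\beta=2$, and in the order $3,2,1$ if $\alpha=2$. Each move takes place as soon as no link of lower level is open. This proves the case $i=1$.

Let $i>1$. As the configuration is $i$-settled, the first handle to move is the parent of level $i-1$. After its move it has price 1, while $p_i^2$ has price 0. By induction, level $i-1$ passes to $p_i^2$. The configuration is then $(i-1)$-settled and level $i-1$ has price 1, so no link below level $i$ is open.

Next $p_i^2$ moves. The last handle is now the only one of level $i$ with price 0, and by induction level $i-1$ passes to it. Then this handle moves. It is $p_i^3$ if $\beta=2$ and $p_i^1$ otherwise, so the configuration is $i$-settled. The number of iterations is $3+2\cdot3(2^{i-1}-1)=3(2^i-1)$. ∎

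**Theorem 4.1** *With this index rule, the algorithm makes at least $2^k$ iterations for every generic $u$ satisfying (2) on the $O(k^2)$ edges of the construction.*

Proof: Let $C_i$ be the $i$-settled configuration in which $\pi_i=2$ and no handle above level $i$ has a parent. When the converters are finished, no handle has a parent. The next three iterations lead to $C_1$.

Let $i\le k-2$. In $C_i$ no link of level at most $i$ is open. The handle $p_{i+1}^1$, which has no children, receives the parent $p_{i+2}^2$. Then so does $p_{i+1}^2$. Lemma 4.2 now applies with $\alpha=2$ and $\beta=3$. After its iterations, $p_{i+1}^3$ receives the parent $p_{i+2}^2$, and we reach $C_{i+1}$.

The passage from $C_i$ to $C_{i+1}$ thus takes $3\cdot2^i$ iterations. The total is at least $3(2^{k-1}-1)\ge2^k$. ∎

Theorem 1.1 follows by taking $k$ proportional to $\sqrt n$ and giving the unused edges nominal weight 800.

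We can also see where the model of [10] departs from this run. During the counting, $M=4$ at every iteration, far above the guaranteed $1+1/n^2$. But every basis has a coefficient at most $14\cdot8^{-k}$. For large $k$ the current point is always extremely close to the boundary of its simplex, whereas in the model it is far from the boundary at least a quarter of the time on average.

## 5 Probabilistic estimates

### 5.1 Lower bound for a random direction

Proof of Theorem 1.2: Let $F$ be the distribution function of $\mu$, and choose $\tau>0$ with $801\tau<b$. For $\nu\in\{10,400,600,800\}$ put $A_\nu=F(\tau\nu)$ and $B_\nu=F(\tau(\nu+1))$. The four intervals $[A_\nu,B_\nu]$ are disjoint and have positive lengths. Let $3\delta$ be the smallest length.

Consider the event that, in each class and for each of the eight values $x=\tau\nu$, $x=\tau(\nu+1)$, the fraction of weights at most $x$ differs from $F(x)$ by less than $\delta$. By Hoeffding's inequality, its probability is at least $1-64e^{-2\delta^2\lfloor n/4\rfloor}$.

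On this event, the $i$-th edge of a class of size $n'$ has weight in $[\tau\nu,\tau(\nu+1)]$ whenever $A_\nu+\delta\le i/n'\le B_\nu-\delta$. For each class and each $\nu$ there are at least $\delta n'-1$ such numbers $i$, and they do not depend on $u$.

Place the construction of section 4 on edges with these numbers, with $k$ proportional to $\sqrt n$. On the event above, $u/\tau$ satisfies (2), and it is almost surely generic. Scaling $u$ does not change the run, so Theorem 4.1 applies. ∎

### 5.2 Control of the progress over many iterations

We return to an arbitrary loopless matroid. Let $V$ be the number of its nonempty independent sets, so that $n\le V\le n^r$. The first assertion below is essentially Theorem 4.1 of [10]. We include a short proof.

**Lemma 5.1** *For a feasible basis with $M>1$, we have $M-1\ge1/n^2$. Moreover $h(X)\ge-r(M-1)$ for every independent set $X$.*

Proof: Let $x$ be the barycenter of the columns, and let $S\neq\emptyset$. Some column $Y$ has $Y(S)\le\operatorname{rk}(S)-1$. Otherwise $h$ would be the incidence vector of $S$ divided by $\operatorname{rk}(S)$, and $M$ would be 1. Thus $x(S)\le\operatorname{rk}(S)-\frac1n$. It follows that $(1+\frac1{n^2})x\in P(\mathcal M)$, which gives the first assertion.

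Each element $e$ lies in some column $Y$, and $h(e)=1-h(Y-e)\ge1-M$. This gives the second. ∎

Fix an integer $q$ with $3\le q<n$. Let $\eta(u)$ be the minimum, over all feasible bases, of the $q$-th smallest coefficient. We show that a long stretch of slow progress makes $q$ coefficients small at once, and then that this is unlikely. This plan is familiar from the smoothed analysis of local search, as in M. Etscheid and H. Röglin [5].

**Proposition 5.1** *For every generic $u>0$, we have $N(u)\le2(3n^3V)^q\,u(E)/\eta(u)$.*

Proof: Consider $W=(nV)^q$ consecutive iterations, during which $h(u)$ decreases by $\varepsilon$. At most $\sum_{i<q}(nV)^i<W$ bases have fewer than $q$ columns outside the first basis of this stretch. Hence the stretch contains a basis $J^*$, with form $h^*$, of which at least $q$ columns entered during the stretch.

Order the columns of $J^*$ by the time of their last entry up to $J^*$, the most recent first. Let $X_1,\dots,X_q$ be the first $q$ of them, and $y_1,\dots,y_q$ their coefficients in $J^*$. Let $h_i$ be the form that $X_i$ maximized when it last entered, and put $M_i=h_i(X_i)$.

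Every column of $J^*$ other than $X_1,\dots,X_i$ was in the basis at that time, so $h_i$ equals 1 on it. Therefore

$$\varepsilon\ge h_i(u)-h^*(u)=y_i(M_i-1)+\sum_{j<i}y_j\big(h_i(X_j)-1\big).$$

Dividing by $M_i-1$ and using Lemma 5.1, we get

$$y_i\le n^2\varepsilon+(n^2+r)\sum_{j<i}y_j\le2n^2\Big(\varepsilon+\sum_{j<i}y_j\Big).$$

By induction, $\varepsilon+y_1+\dots+y_i\le(3n^2)^i\varepsilon$. In particular $\eta(u)\le(3n^2)^q\varepsilon$.

Over the whole run, $h(u)$ decreases by less than $u(E)$. So the run contains at most $(3n^2)^qu(E)/\eta(u)$ disjoint stretches of $W$ iterations. This bound is at least 1, and the proposition follows. ∎

### 5.3 Upper bound for a random direction

**Lemma 5.2** *If the weights are independent with densities at most $\phi$, then $\Pr(\eta(u)\le x)\le V^n(2\phi n^2x)^q$ for all $x>0$.*

Proof: Fix $n-q$ linearly independent columns. There are at most $V^n$ choices. In the matrix they form, choose a set $R$ of $n-q$ rows whose determinant has the largest absolute value. By Cramer's rule, every other row is a combination of these rows with coefficients in $[-1,1]$. So for each $e\notin R$ there is a form

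$$\psi_e(v)=v(e)-\sum_{e'\in R}\omega_{ee'}v(e'),\qquad|\omega_{ee'}|\le1,$$

which vanishes on the chosen columns. Its absolute value on any 0/1 vector is at most $n$.

Suppose the chosen columns extend to a feasible basis whose other $q$ coefficients are at most $x$. Then $|\psi_e(u)|\le n^2x$ for all $e\notin R$. Given the weights in $R$, these $q$ events are independent, and each has probability at most $2\phi n^2x$. A union bound finishes the proof. ∎

Proof of Theorem 1.3: Put $A=2\phi n^2V^{n/q}$. By Lemma 5.2, $\Pr(1/\eta\ge At)\le t^{-q}$ for $t\ge1$. As $q\ge3$, this gives $\mathbb E(\eta^{-2})\le3A^2$. Also $\mathbb E(u(E)^2)\le n^2$. Proposition 5.1 and the Cauchy–Schwarz inequality yield

$$\mathbb E\,N(u)\le7\phi\,n^3(3n^3V)^q\,V^{n/q}.$$

With $q=\lceil\sqrt n\rceil$ and $V\le n^r$, this is $\phi\,n^{O(r\sqrt n)}$. ∎

## 6 Conclusion

No analysis of Skoda's algorithm that leaves the ties unspecified can give a polynomial average for random directions, even for graphs with five vertices. Skoda's bound $1/n^2$ does have a consequence for random inputs: it limits the average to $n^{O(\sqrt n)}$ in bounded rank. Our example shows that this is correct up to the factor $\log n$ in the exponent.

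Our lower bounds do not cover random tie-breaking, nor the lexicographic rule given by a greedy algorithm that scans equally good elements in a fixed order. A polynomial average for either rule would have to come from a property of the rule itself. It also remains to decide whether Theorem 1.2 holds without numbering the edges by weight.
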